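# Factored Covering Bounds from Three Set Inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored model of a transition kernel has one encoder for the state, one for the action, and one for the next state. Wu and Li [2026] show that its metric entropy is at most the sum of the three encoder entropies, and they deduce a smaller sufficient sample size than for a joint encoder. We give a shorter proof of their theorem, with the same constants and hypotheses. After normalization, it consists of the scalar inequality $2|xy|\le x^2+y^2$ and three set inclusions, with no auxiliary lemma. We also derive their sample-size conclusion using only Hoeffding's inequality and the volume bound for Euclidean balls. This route removes symmetrization, McDiarmid's inequality, and the auxiliary quadratic class, and it makes the constants explicit. The underlying ideas are classical, and the contribution is a shorter, self-contained argument.

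## 1 Introduction

The amount of data needed to learn a transition model depends on the size of the model class. Spectral methods in reinforcement learning fit an inner product between a state-action feature and a next-state feature [Ren et al., 2023]. The FaStR method of Wu and Li [2026] further splits the first feature into a coordinatewise product of a state factor and an action factor. Its main theorem bounds the covering number of the resulting class by the product of three component covering numbers.

The existing proof follows a pattern also used for tensor networks [Michel and Nouy, 2020]. One first estimates the difference between two scores whose factors have all been perturbed. One then applies this estimate to a product of covers. To pass from covers to sample sizes, Wu and Li bound the Rademacher complexities of two classes.

Both stages can be shortened. A cover is a set inclusion, and inclusions can be substituted directly into a multilinear map. A uniform cover is also independent of the data, so concentration can be applied to it without symmetrization. This note makes two contributions:

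1. **A lemma-free proof of the covering theorem.** We prove all of Theorem 3.1 of Wu and Li. The argument allows cover centers outside the class, as the comparison with the joint class requires.
2. **A direct proof of the sample-size separation.** We recover the conclusion of their Proposition 3.3 with explicit constants. The required entropy and uniform deviation bounds are proved here.

## 2 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be the state and action spaces. We are given nonempty classes of $\mathbb R^d$-valued encoders: $\mathcal F_s$ and $\mathcal F_m$ on $\mathcal S$, $\mathcal F_a$ on $\mathcal A$, and $\mathcal F_{sa}$ on $\mathcal S\times\mathcal A$. For a scalar or vector function, write $\|f\|=\sup_x\|f(x)\|_2$. This norm is at most $B_\phi$ on $\mathcal F_s$ and $\mathcal F_a$, at most $B_{m,\infty}$ on $\mathcal F_m$, and at most $B_{sa}$ on $\mathcal F_{sa}$. As in the source, these constants are at least $1$.

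**Scoring classes.** Define the trilinear bracket
$$[u,v,w](s,a,s')=\sum_{k=1}^d u_k(s)\,v_k(a)\,w_k(s').$$
Brackets, sums, and scalar multiples of sets are taken over all choices of elements. The factored class is $\mathcal G_{\rm fac}=[\mathcal F_s,\mathcal F_a,\mathcal F_m]$. The joint class $\mathcal G_{\rm joint}$ consists of the scores $\varphi(s,a)^\top\mu(s')$ with $\varphi\in\mathcal F_{sa}$ and $\mu\in\mathcal F_m$.

**Measures of class size.** Let $U=\{f:\|f\|\le1\}$, in whichever function space the context requires. An $\epsilon$-cover of $\mathcal F$ is a set $C$ with $\mathcal F\subseteq C+\epsilon U$. The covering number $\mathcal N(\mathcal F,\epsilon)$ is the least size of a finite $\epsilon$-cover, or $\infty$ if there is none. For a sample $z_1,\dots,z_n$ and independent uniform signs $\sigma_i$, the empirical Rademacher complexity of $\mathcal G$ is
$$\mathbb E_\sigma\sup_{g\in\mathcal G}\Bigl|\frac1n\sum_{i=1}^n\sigma_i g(z_i)\Bigr|.$$
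Its expectation over the sample is $\mathcal R_n(\mathcal G)$.

**The spectral objective.** The remaining notation is needed only for the statistical results. Let $P(\cdot\mid s,a)$ be the transition density with respect to a probability measure $\nu$. Observations $z_i=(s_i,a_i,s_i')$ are i.i.d., with $(s_i,a_i)\sim\rho$ and $s_i'\sim P(\cdot\mid s_i,a_i)$. For a bounded measurable score $g$, set
$$L(g)=\mathbb E_\rho\!\int(P-g)^2\,d\nu,\qquad \ell_g(s,a,s')=-2g(s,a,s')+\int g(s,a,x)^2\,d\nu(x).$$
Assume $C_P=\mathbb E_\rho\int P^2d\nu<\infty$, which is automatic if $P\in\mathcal G_{\rm fac}$. Expanding the square gives $L(g)=C_P+\mathbb E\ell_g$. We write $\hat g_n$ for a minimizer of $\hat L_n(g)=\frac1n\sum_i\ell_g(z_i)$ over the class in question. As in the source, a minimizer is assumed to exist.

**Two standard facts.** The statistical results use the following.

- **(H)** If $Y_1,\dots,Y_n$ are i.i.d. with $|Y_i|\le c$ and $t>0$, then $\mathbb EY_1-\frac1n\sum_iY_i\le c\sqrt{2t/n}$ with probability at least $1-e^{-t}$ [Hoeffding, 1963].
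- **(V)** A Euclidean ball of radius $R$ in $\mathbb R^d$ has an $r$-cover with at most $(1+2R/r)^d$ points [Wainwright, 2019, Lemma 5.7].

## 3 Method

### 3.1 Covers as Set Inclusions

**One bound for all three factors.** The bracket sends unit balls into the unit ball: $[U,U,U]\subseteq U$. Suppose two of its arguments are subsets of $U$. By linearity, replacing the remaining argument by an $\eta$-cover costs one summand $\eta U$. After three replacements, all three arguments are finite sets and the total cost is $3\eta U$.

### 3.2 Representation Guarantees

We follow the three stages of the source analysis: class size, representation error, and sample size.

**Step 1: the covering theorem.** The following is Theorem 3.1 of Wu and Li [2026].

**Theorem 3.1 (Covering-number decomposition).** *For every $\epsilon>0$,*
$$\log\mathcal N(\mathcal G_{\rm fac},\epsilon)\le
\log\mathcal N\Bigl(\mathcal F_s,\frac{\epsilon}{3B_{m,\infty}B_\phi}\Bigr)
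+\log\mathcal N\Bigl(\mathcal F_a,\frac{\epsilon}{3B_{m,\infty}B_\phi}\Bigr)
+\log\mathcal N\Bigl(\mathcal F_m,\frac{\epsilon}{3B_\phi^2}\Bigr).$$
*Suppose also that the coordinatewise product $(s,a)\mapsto\phi_s(s)\odot\phi_a(a)$ lies in $\mathcal F_{sa}$ whenever $\phi_s\in\mathcal F_s$ and $\phi_a\in\mathcal F_a$. Then $\mathcal G_{\rm fac}\subseteq\mathcal G_{\rm joint}$, and for all $\epsilon$ and $n$,*
$$\mathcal N(\mathcal G_{\rm fac},\epsilon)\le\mathcal N(\mathcal G_{\rm joint},\epsilon),\qquad
\mathcal R_n(\mathcal G_{\rm fac})\le\mathcal R_n(\mathcal G_{\rm joint}).$$

*Proof.* See Appendix B.1. ∎

**Step 2: error bounds directly from covers.** The loss $\ell_g$ is Lipschitz in $g$ for the uniform norm. Its linear and quadratic parts can therefore be handled together. The next statement takes the place of the Rademacher bound in the source.

**Proposition 3.2 (Excess risk under polynomial entropy).** *Let $\mathcal G$ be a class of measurable scores with $\|g\|\le B_g$. Suppose that $D\ge3$, $A\ge1$, $b\ge B_g$, and*
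$$\log\mathcal N(\mathcal G,b2^{-j})\le A2^{jD}\qquad(j=1,2,\dots).$$
*Fix $g_0\in\mathcal G$, $n\ge1$, and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$L(\hat g_n)\le L(g_0)+76(1+B_g)\,b\sqrt{2A+\log(2/\delta)}\;n^{-1/D}.$$

*Proof.* See Appendix B.2. ∎

**Step 3: sufficient sample sizes.** Now let $\mathcal S\subset\mathbb R^{d_s}$ and $\mathcal A\subset\mathbb R^{d_a}$ be compact, each of diameter at most $\Delta$. Let all encoders be $\Lambda$-Lipschitz. Put
$$D_{\max}=\max(d_s,d_a),\qquad D_{\rm sum}=d_s+d_a,$$
$$B=\max(B_\phi,B_{m,\infty},B_{sa}),\qquad K=B+2\Lambda\Delta\sqrt{D_{\rm sum}}.$$

**Proposition 3.3 (Sufficient-sample-size separation).** *Assume $P\in\mathcal G_{\rm fac}$, the containment hypothesis of Theorem 3.1, and $D_{\max}\ge3$. For $\delta\in(0,1)$, set*
$$C(\delta)=228\,B^2(1+B^3)K\sqrt{30d+\log(4/\delta)}.$$
*For each $n\ge1$, with probability at least $1-\delta$, both*
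$$L(\hat g_n^{\rm fac})\le C(\delta)\,n^{-1/D_{\max}}\quad\text{and}\quad L(\hat g_n^{\rm joint})\le C(\delta)\,n^{-1/D_{\rm sum}}.$$
*The least sample sizes that make these bounds at most $\epsilon^2$ satisfy*
$$\frac{n^{\rm suff}_{\rm joint}(\epsilon)}{n^{\rm suff}_{\rm fac}(\epsilon)}=\Theta\bigl(\epsilon^{-2\min(d_s,d_a)}\bigr)\qquad(\epsilon\to0).$$

*Proof.* See Appendix B.3. ∎

## 4 Related Work

**Covers of products.** The covering theorem and the sample-size separation are due to Wu and Li [2026]. Their proof of the theorem rests on a perturbation lemma (their Lemma C.1). Michel and Nouy [2020, Lemmas 3.1–3.2 and Proposition 3.3] treat tree tensor networks in three stages: boundedness, a Lipschitz estimate by telescoping, and a product cover. Rosati [2022, Lemma 7] gives a bound for products of two scalar classes. All of these arguments change one factor at a time, and so does ours. Writing covers as sums of sets is likewise standard in the theory of entropy numbers [Carl and Stephani, 1990]. Here it merges the perturbation estimate and the construction of the cover into a single step.

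**From entropy to estimation error.** The entropy exponent of Lipschitz classes goes back to Kolmogorov and Tikhomirov [1959]. Appendix B.2 is a finite version of the chaining method of Kolmogorov and Dudley [1967]. Birgé and Massart [1993] give a general entropy-based analysis of minimum contrast estimators. For low-rank densities with Lipschitz factors, Vandermeulen and Ledent [2021] obtain rates that avoid the ambient dimension. We use only the elementary portion of this theory needed for the spectral objective.

## 5 Discussion and Conclusion

The table compares what the two analyses use.

| Stage | Wu and Li [2026] | This note |
|---|---|---|
| Bound on the score | Cauchy–Schwarz and norm bounds for Hadamard products | One use of $2\lvert xy\rvert\le x^2+y^2$ |
| Covering theorem | Perturbation lemma, then a product cover | Three set inclusions |
| Estimation error | Quadratic class, symmetrization, McDiarmid's inequality, Dudley's integral | Hoeffding's inequality, a union bound, a geometric sum |
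| Encoder entropy | Cited | Proved from (V) |

The shorter proof also shows which structure matters. It uses only trilinearity and $[U,U,U]\subseteq U$. Both hold for a Tucker score $u(s)^\top M(s')v(a)$, with $M$ measured in the Frobenius norm. Additivity of the entropy bound thus comes from having separate encoders, and it does not require a diagonal interaction.

## Appendix A. Limitations

The original proof of Theorem 3.1 is already elementary. Ours has fewer estimates and no intermediate statement, but it rests on the same principle of multilinearity. The larger reduction in machinery occurs in Steps 2 and 3. The source's Rademacher excess-risk bound (its Proposition 3.2), which also applies without polynomial entropy, is bypassed and is not reproved. As in the source, Proposition 3.3 compares two upper bounds for the $L_2$ objective. It gives neither a minimax lower bound nor a guarantee for contrastive training.

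## Appendix B. Proof Details

### B.1 Proof of Theorem 3.1: Three Inclusions

**Part (i): additive decomposition.** Divide each of $\mathcal F_s,\mathcal F_a,\mathcal F_m$ by its norm bound. The three component radii all become $\eta=\epsilon/(3B_\phi^2B_{m,\infty})$, and the score radius becomes $3\eta$. So we may assume that the three classes lie in $U$.

Take minimal $\eta$-covers $C_s,C_a,C_m$. If one of the classes has no finite cover, there is nothing to prove. The covers may be taken inside $U$: replace each value $te$ of a center, where $t>1$ and $\|e\|_2=1$, by $e$. This increases no distance to a point $x$ of the unit ball, since $\|te-x\|_2^2-\|e-x\|_2^2=(t-1)(t+1-2e^\top x)\ge0$.

For $x,y,z$ in the Euclidean unit ball, $\sum_k|x_ky_kz_k|\le\frac12\sum_k(x_k^2+y_k^2)\le1$. Hence $[U,U,U]\subseteq U$, and linearity in each argument in turn gives
$$
\begin{aligned}
[\mathcal F_s,\mathcal F_a,\mathcal F_m]
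&\subseteq[C_s,\mathcal F_a,\mathcal F_m]+\eta U\\
&\subseteq[C_s,C_a,\mathcal F_m]+2\eta U\\
&\subseteq[C_s,C_a,C_m]+3\eta U.
\end{aligned}\tag{1}
$$
The last bracket has at most $|C_s||C_a||C_m|$ elements. Take logarithms.

**Part (ii): containment.** For the original classes, choosing $\varphi=\phi_s\odot\phi_a$ and $\mu=m$ exhibits $[\phi_s,\phi_a,m]$ as a joint score. A cover of $\mathcal G_{\rm joint}$ therefore covers $\mathcal G_{\rm fac}$. For every sample and every choice of signs, the Rademacher supremum over $\mathcal G_{\rm fac}$ is at most that over $\mathcal G_{\rm joint}$. Averaging orders both the empirical and the expected complexities. ∎

The two remarks below are not part of the proof.

**Remark (Where the centers lie).** If centers must belong to the class being covered, part (i) holds by (1) with no shrinking step. The covering inequality in part (ii), however, can fail. Take constant scalar encoders with $\mathcal F_s=\{-1,1\}$, $\mathcal F_a=\mathcal F_m=\{1\}$, and $\mathcal F_{sa}=\{-1,0,1\}$. At radius $1$, the factored class needs two such centers and the joint class needs one. The theorem must therefore be read with unrestricted centers. The source applies its Lemma C.1 to centers assumed to obey the norm bounds, and the shrinking step justifies that assumption.

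**Remark (What any proof must establish).** Apply the theorem with unit bounds to classes $\{u,u'\}$, $\{v,v'\}$, $\{w,w'\}$ of diameter at most $2\eta$. Each has its midpoint as an $\eta$-cover, so $\|[u,v,w]-[u',v',w']\|\le6\eta$. Thus the theorem itself implies a Lipschitz estimate for the bracket. If each class consists of the constants $1$ and $1-2\eta$, the left side is $6\eta-O(\eta^2)$. The common factor $3$ in the theorem therefore cannot be lowered.

### B.2 Proof of Proposition 3.2: A Union Bound over Scales

Since $\nu$ is a probability measure, $\|\ell_g-\ell_h\|\le2(1+B_g)\|g-h\|$ for $g,h\in\mathcal G$. Put
$$\lambda=4(1+B_g)b,\qquad q=2A+\log(2/\delta),\qquad Z(g)=\mathbb E\ell_g-\hat L_n(g).$$

Let $C_0=\{g_0\}$. For $j\ge1$, form $C_j$ by choosing one member of $\mathcal G$ from each ball of a minimal $b2^{-j}$-cover. These sets do not depend on the sample. For every $g\in\mathcal G$ and $j\ge0$, some $g_j\in C_j$ satisfies $\|g-g_j\|\le2b2^{-j}$; the case $j=0$ uses $b\ge B_g$. Consequently,
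$$\|\ell_g-\ell_{g_j}\|\le\lambda2^{-j}.\tag{2}$$

Call $(h',h)\in C_{j-1}\times C_j$ a *link at level $j$* if $\|\ell_h-\ell_{h'}\|\le3\lambda2^{-j}$. By (2), each pair $(g_{j-1},g_j)$ is a link. Level $j$ has at most $\exp(2A2^{jD})$ links. Apply (H) to each, with $Y_i=\ell_h(z_i)-\ell_{h'}(z_i)$ and $t=q2^{jD}$. The total failure probability over all levels is at most
$$\sum_{j\ge1}(\delta/2)^{2^{jD}}\le\sum_{j\ge1}(\delta/2)^j\le\delta.$$
Outside this event, every link at every level $j$ satisfies
$$Z(h)-Z(h')\le3\lambda\sqrt{2q/n}\;2^{j(D/2-1)}.$$

Choose the integer $J\ge0$ with $2^J\le n^{1/D}<2^{J+1}$. Sum along $g_0,\dots,g_J$, and use (2) for the final step to $g$. For all $g\in\mathcal G$ at once,
$$Z(g)-Z(g_0)\le2\lambda2^{-J}+3\lambda\sqrt{2q/n}\sum_{j=1}^J2^{j(D/2-1)}.$$
The first term is at most $4\lambda n^{-1/D}$. Since $D\ge3$, the geometric sum has ratio at least $\sqrt2$, so it is at most $(2+\sqrt2)\,n^{1/2-1/D}$. As $3\sqrt2\,(2+\sqrt2)<15$ and $q\ge1$, we obtain
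$$Z(g)-Z(g_0)\le19\lambda\sqrt q\;n^{-1/D}.$$
Finally, $\hat L_n(\hat g_n)\le\hat L_n(g_0)$ gives $L(\hat g_n)-L(g_0)\le Z(\hat g_n)-Z(g_0)$. ∎

### B.3 Proof of Proposition 3.3: Lipschitz Encoders

**Encoder entropy.** Let $\mathcal F$ be one of the four encoder classes, with input dimension $1\le p\le D_{\rm sum}$. We claim that
$$\log\mathcal N(\mathcal F,K2^{-j})\le5d\,2^{jp}\qquad(j\ge0).\tag{3}$$
The domain lies in a cube of side $\Delta$. Repeated bisection gives nested partitions of the domain, with at most $2^{jp}$ cells at level $j$. On each such cell, an encoder varies by at most $\Lambda\Delta\sqrt p\,2^{-j}\le r/2$, where $r=K2^{-j}$.

We build an $r$-cover $Q_j$ whose members are constant on the level-$j$ cells, starting from $Q_0=\{0\}$. Given $c\in Q_{j-1}$ and a level-$j$ cell, consider the ball of radius $2r$ around the value of $c$ on that cell. By (V), this ball has an $(r/2)$-cover with at most $9^d$ points. For each $c$, put into $Q_j$ all functions that select one of these points on each cell.

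If $f\in\mathcal F$, then $\|f-c\|\le2r$ for some $c\in Q_{j-1}$. On each cell, one of the available points is within $r/2$ of some value of $f$, and hence within $r$ of all its values there. So $Q_j$ is an $r$-cover. Moreover,
$$\log|Q_j|\le d\log9\sum_{i=1}^j2^{ip}\le5d\,2^{jp},$$
which proves (3).

**Score entropy.** Theorem 3.1, with the common norm bound $B$, gives
$$\mathcal N(\mathcal G_{\rm fac},3B^2r)\le\mathcal N(\mathcal F_s,r)\,\mathcal N(\mathcal F_a,r)\,\mathcal N(\mathcal F_m,r).$$
The joint score is bilinear and maps $U\times U$ into $U$. The argument of B.1, with two inclusions in place of three, therefore gives
$$\mathcal N(\mathcal G_{\rm joint},2Br)\le\mathcal N(\mathcal F_{sa},r)\,\mathcal N(\mathcal F_m,r).$$
Take $r=K2^{-j}$ and use (3), together with $K\ge B\ge1$. Both classes then satisfy the hypotheses of Proposition 3.2 with
$$B_g=B^3,\qquad b=3B^2K,\qquad A=15d,$$
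where $D=D_{\max}$ for the factored class and $D=D_{\rm sum}$ for the joint class.

**Sample sizes.** Both classes contain $g_0=P$, and $L(P)=0$. Applying Proposition 3.2 to each with failure probability $\delta/2$ proves the two error bounds. The least $n$ with $C(\delta)n^{-1/D}\le\epsilon^2$ is $\lceil(C(\delta)/\epsilon^2)^D\rceil$. Since $D_{\rm sum}-D_{\max}=\min(d_s,d_a)$,
$$\frac{n^{\rm suff}_{\rm joint}(\epsilon)}{n^{\rm suff}_{\rm fac}(\epsilon)}=(1+o(1))\Bigl(\frac{C(\delta)}{\epsilon^2}\Bigr)^{\min(d_s,d_a)}\qquad(\epsilon\to0).$$
∎
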